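\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title[A sampling theorem on $\SO$]{A sampling theorem and an exactly convergent discrete time observer for rotations with band-limited angular velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The body angular velocity of a rigid body has bandwidth $\sigma$ and magnitude at most $W$. Its attitude and a gyro with an arbitrary unknown constant bias are sampled with period $h$. We prove that the samples determine every such motion in continuous time if and only if $Wh<\pi$ and $\sigma h<2\pi$. Without the gyro, the second condition becomes $\sigma h<\pi$. These are also the limits for rotation about a fixed axis, so the noncommutativity of rotations costs nothing in sampling rate. Under the same conditions we construct a causal predictor-corrector observer. With exact data and a growing window its errors decay exponentially, at a fixed sampling period, and it is robust to small noise. We also treat a bias with band-limited drift, the unitary groups, and decaying band-limited velocities on any matrix group.
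\end{abstract}

\maketitle

\section{Introduction}

The attitude of a spacecraft or a multirotor evolves in continuous time on the rotation group $\SO$, while its sensors report at discrete instants. An observer has to bridge the gaps between the samples. It also has to find the bias of the gyro, which shows only when gyro readings are compared with the rotation accumulated across a gap. We call an observer \emph{exactly convergent} if, at a fixed sampling period and with noise-free measurements, its errors tend to zero between the sampling instants as well as at them. This article determines, for band-limited angular velocities, the sampling periods at which such an observer exists.

In Euclidean space the answer is classical. A bounded signal of bandwidth $\sigma$ is determined by samples of period $h$ when $\sigma h<\pi$, and by samples of the signal and its derivative when $\sigma h<2\pi$ \cite{Sha49,JF56,Pap77}. There are versions for local averages \cite{Gro92} and for signals distorted by a memoryless monotone nonlinearity \cite{LM61}. Signals with values in a circle are the subject of modulo sampling \cite{BKR17}, where any rate above the Nyquist rate suffices for signals of finite energy \cite{RO19,BK19}. These results do not cover spatial rotations. The attitude is in general not band-limited when the angular velocity is, and the increment between two samples is a time-ordered exponential of the velocity. Sampling theorems on the rotation group such as \cite{MBL15} address a different problem, in which $\SO$ is the domain of the signal.

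Observers for attitude and gyro bias are well developed in continuous time. The complementary filter of Mahony, Hamel and Pflimlin \cite{MHP08} converges almost globally. Global exponential convergence has been obtained by hybrid switching \cite{BAT16} and by working in the ambient space of matrices \cite{CL18}. For sampled measurements, the attitude observers of \cite{BT19,WT22} assume that the angular velocity is available in continuous time, and those of \cite{BB15,BSS20} are analysed on a discrete model of the kinematics. In both settings the unknown variation of the velocity between samples does not enter.

Shanbhag and Banavar \cite{SB19} posed the problem in which the kinematics are continuous and the attitude and a biased gyro are both sampled. They combined the filter of \cite{MHP08} with a feedback integrator \cite{CJP16} to obtain a predictor-corrector observer. Its error bound depends on the sampling period and is derived for small periods. They report that the scheme is most useful when measurements are sparse, and in their simulations they hold the velocity constant in order to avoid aliasing. This leaves two questions: how sparse can the measurements be, and must an error remain?

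We answer both for their measurement model, assuming that the body angular velocity has bandwidth $\sigma$ and magnitude at most $W$. We allow the bias to drift with bandwidth $\nu$, within a known bound that is at least $W$. Theorem~\ref{thm:main} shows that the motion is determined, and that an exactly convergent observer exists, if and only if
\[
Wh<\pi\qquad\text{and}\qquad \sigma h+\min\{\nu h,\pi\}<2\pi .
\]
To our knowledge this is the first sharp sampling theorem for trajectories with band-limited velocity in a noncommutative group. The observer works on a window of samples, and its error is exponentially small in the length of the window. It is an explicit iteration when $Wh<\pi/2$. For $\pi/2\le Wh<\pi$ it also uses a fixed finite table.

The main idea is to treat all the sampling intervals at once. The difference of two velocities, cut into intervals and stacked, is a single curve in $\ell^2$. On one interval a band-limited vector can change direction arbitrarily fast, but the stacked curve cannot. A half turn of the body per sample is then just too little to make its average vanish. The outcome depends on the group: on $\mathrm U(n)$, $n\ge2$, coning motions impose a further limit that couples bandwidth and speed (Theorem~\ref{thm:unitary}).

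\section{Preliminaries}

\subsection{Band-limited functions}
Functions take values in a finite-dimensional real inner product space $E$. Let $\B_\sigma$ be the space of bounded continuous functions on $\R$ whose Fourier transform is supported in $[-\sigma,\sigma]$, and let $\PW_\sigma=\B_\sigma\cap L^2$. The space $\B_0$ consists of the constants. We use the following standard facts \cite{Boa54,Sha49}.
\begin{enumerate}
\item[F1.] A function lies in $\B_\sigma$ exactly when it has an entire extension that is $O(e^{\sigma|\im z|})$. In particular, bandwidths add under multiplication.
\item[F2.] For each $\tau\in\R$, the map $f\mapsto(f(k+\tau))_{k\in\Z}$ is an isometry of $\PW_\pi$ onto $\ell^2$. On $[-\pi,\pi]$ we have $\sum_kf(k+\tau)e^{-ik\omega}=e^{i\omega\tau}\mathcal Ff(\omega)$, where $\mathcal Ff$ is the Fourier transform.
\item[F3.] For scalar $f\in\B_\sigma$ and $z\notin\R$,
\[
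\log|f(z)|\le\sigma|\im z|+\frac{|\im z|}{\pi}\int_\R\frac{\log|f(t)|}{|t-z|^2}\,dt .
\]
\end{enumerate}

Write $m_k=k+\frac12$. The variable $s$ always ranges over $[-\frac12,\frac12]$, and integrals in $s$ are over this interval. A bold letter denotes the stacked function
\[
\mathbf f(s)=\big(f(m_k+s)\big)_{k\in\Z}.
\]
If $f\in\PW_\sigma$ and $\sigma\le\pi$, then F2 gives
\begin{equation}\label{eq:helix}
|\mathbf f(s)|=\|f\|_2,\qquad
\langle\mathbf f(s),\mathbf f(0)\rangle=\frac1{2\pi}\int_{-\sigma}^{\sigma}\cos(\omega s)|\mathcal Ff|^2d\omega\ge\cos(\sigma s)\|f\|_2^2 .
\end{equation}

\subsection{Rotations and quaternions}
A linear isometry $M$ of a real Hilbert space \emph{turns by at most} $\theta\in[0,\pi]$ if $\langle Mv,v\rangle\ge|v|^2\cos\theta$ for all $v$. A direct sum of such maps also turns by at most $\theta$. By the triangle inequality for angles, these bounds add under composition.

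We identify $\R^3$ with the imaginary quaternions in $\mathbb H$. A unit quaternion $q$ gives the rotation $\mathcal R(q)v=qvq^{-1}$. Multiplication by $q$, on either side, is an isometry of $\mathbb H$ that turns by $\angle(q,1)$, because $\langle qv,v\rangle=\langle vq,v\rangle=|v|^2\re q$. We write $\dist$ for the rotation angle between two elements of $\SO$, and $\Omega_\times v=\Omega\times v$.

\section{Sampling theorem for the rotation kinematics}

We consider the kinematics and the measurements
\begin{equation}\label{eq:sys}
\dot R=R\Omega_\times,\qquad R^y_k=R(kh),\qquad \Omega^y_k=\Omega(kh)+b(kh).
\end{equation}

\begin{definition}
Fix $\sigma,\nu\ge0$ and $\beta\ge W>0$. A motion $(R,\Omega,b)$, with $R(t)\in\SO$, is \emph{admissible} if it satisfies the kinematics on $\R$ and
\[
\Omega\in\B_\sigma,\qquad\|\Omega\|_\infty\le W,\qquad b\in\B_\nu,\qquad\|b\|_\infty\le\beta .
\]
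\end{definition}

The objective is to recover the motion at all times from the measurements.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $Wh<\pi$ and $\sigma h+\min\{\nu h,\pi\}<2\pi$.
\item[(ii)] Two admissible motions with the same measurements for all $k\in\Z$ have the same attitude at all times.
\item[(iii)] There is an observer, whose estimates at time $t$ use only the measurements with $0\le kh\le t$, and there are $C,\rho>0$, such that for every admissible motion
\[
\dist(\hat R(t),R(t))+|\hat\Omega(t)-\Omega(t)|\le Ce^{-\rho t},\qquad t\ge0 .
\]
\end{enumerate}
If these hold and $\nu h<\pi$, the observer also satisfies $|\hat b(t)-b(t)|\le Ce^{-\rho t}$. If only the attitude is measured, the equivalence holds with \textup{(i)} replaced by $Wh<\pi$ and $\sigma h<\pi$.
\end{theorem}

Three remarks help to read the theorem.
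\begin{itemize}
\item The measurements of \cite{SB19} are the case $\nu=0$, with the conditions $Wh<\pi$ and $\sigma h<2\pi$. No bound on the bias need be known in this case, since subtracting $\Omega_0^y$ from every reading leaves a bias of norm at most $W$.
\item For $\pi\le\sigma h<2\pi$ neither sensor suffices by itself. In this range, each unit of bandwidth in the bias costs one unit of bandwidth in the motion.
\item The assumption $\beta\ge W$ matters only for the necessity of $Wh<\pi$. Condition (i) remains sufficient for a smaller bias.
\end{itemize}

From now on we rescale time so that $h=1$. We prove the necessity of (i) first, then (i)$\Rightarrow$(ii). The observer is constructed in Section~\ref{sec:obs}.

\subsection{Aliasing}
Let $v$ be a unit vector. If $W\ge\pi$, the two motions
\[
R(t)=\exp(\pm\pi t\,v_\times),\qquad\Omega=\pm\pi v,\qquad b=\mp\pi v
\]
are admissible and have the same measurements. Their attitudes differ by a half turn at every $m_k$.

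Next suppose that $\sigma+\tau\ge2\pi$, where $\tau=\min\{\nu,\pi\}$. For small $a>0$ put
\[
\vartheta(t)=a\sin(\tau t)+a\sin((2\pi-\tau)t)=2a\sin(\pi t)\cos((\pi-\tau)t).
\]
Then $\vartheta\in\B_\sigma$, $\vartheta(k)=0$ and $\dot\vartheta(k)=2\pi a\cos(\tau k)$. The motion $R=\exp(\vartheta v_\times)$ with bias $b=-2\pi a\cos(\tau t)v$ is therefore admissible, and it has the same measurements as a body at rest with no bias. Its attitude does not tend to $I$.

Thus both (ii) and (iii) fail when (i) fails. Taking $\tau=\pi$ gives the necessity of $\sigma<\pi$ when only the attitude is measured.

\subsection{An inequality for rotating averages}\label{sec:ineq}
We begin the proof of sufficiency with a reduction. If there is no gyro, or if $\nu\ge\pi$, the hypothesis gives $\sigma<\pi$. We then set all gyro readings to zero. These are the correct readings for the fictitious bias $b=-\Omega$, so we may take $\nu=\sigma$. In every case we now have $\nu<\pi$, and we may enlarge $\sigma$ to $\max\{\sigma,\pi\}$. It therefore suffices to recover $(R,\Omega,b)$ when
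\begin{equation}\label{eq:standing}
W<\pi,\qquad\nu<\pi\le\sigma<2\pi-\nu .
\end{equation}

The lemmas below hold for any space $E$, any $W\in[0,\pi)$ and any $\eta\in[0,(\pi-W)/4)$. We call a family $M_k(s)$, $k\in\Z$, of linear isometries of $E$ \emph{slow} if it is continuous in $s$ and $M_k(s)$ turns by at most $W|s|+\eta$. Its direct sum is denoted by $\mathbf M(s)$. Put
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa&=\frac2\pi\int\cos\big((\pi+W)|s|+\eta\big)\,ds\\
&=\frac{8}{\pi(\pi+W)}\sin\frac{\pi+W}{4}\,\cos\Big(\frac{\pi+W}{4}+\eta\Big).
\end{split}
\end{equation}
The bound on $\eta$ gives $0<\kappa<1$.

\begin{lemma}\label{lem:key}
Let $0\le\tau\le\pi$, $F\in\PW_{2\pi-\tau}$ and $P\in\PW_\tau$, with $F(k)=P(k)$ for all $k\in\Z$. Then $\|P\|_2\le|\mathbf F(s)|\le|\mathbf F(0)|$, and for every slow family
\[
\int\langle\mathbf M(s)\mathbf F(s),\mathbf F(0)\rangle\,ds\ge\kappa|\mathbf F(0)|^2 .
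\]
\end{lemma}

\begin{proof}
\textbf{Step 1}: We split $\mathbf F$ into two orthogonal parts.

The function $H(z)=(F(z)-P(z))/\sin\pi z$ is entire, and it is $O(e^{(\pi-\tau)|\im z|})$ for $|\im z|\ge1$. It is bounded for $|\im z|\le1$, by the maximum principle on rectangles with vertical sides at half-integers. It is also square integrable on the line $\im z=1$. Hence $H(\cdot+i)$ is an $L^2$ function with spectrum in $[\tau-\pi,\pi-\tau]$, and so $H\in\PW_{\pi-\tau}$. Let $\Sigma$ be the map that multiplies the $k$th entry of a sequence by $(-1)^k$. Then
\[
\mathbf F(s)=\mathbf P(s)+\cos(\pi s)\,\Sigma\mathbf H(s).
\]
By F2, the Fourier series of $\mathbf P(s)$ is supported in $[-\tau,\tau]$, and that of $\Sigma\mathbf H(s')$ in $[\tau,2\pi-\tau]$, modulo $2\pi$. These two sequences are therefore orthogonal for all $s,s'$. Write $p=\|P\|_2^2$, $u=\|H\|_2^2$ and $\ell=\cos\pi s$. By \eqref{eq:helix},
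\begin{equation}\label{eq:length}
|\mathbf F(s)|^2=p+\ell^2u .
\end{equation}
This proves the first assertion.

\textbf{Step 2}: We show that the angle between $\mathbf F(s)$ and $\mathbf F(0)$ is at most $\pi|s|$.

We may assume $F\ne0$ and $|s|<\frac12$, so that both vectors are nonzero. Put $\ell_1=\cos\tau s$ and $\ell_2=\cos(\pi-\tau)s$. The addition formula gives $\ell_1\ell_2\ge\ell>0$, and hence also $\ell_1,\ell_2\ge\ell$. By \eqref{eq:helix},
\[
\langle\mathbf F(s),\mathbf F(0)\rangle\ge\ell_1p+\ell\ell_2u\ge0 .
\]
The claim follows from
\begin{align*}
(\ell_1p+\ell\ell_2u)^2&\ge\ell^2(p^2+2pu+\ell^2u^2)\\
&\ge\ell^2(p+\ell^2u)(p+u)=\ell^2|\mathbf F(s)|^2|\mathbf F(0)|^2 .
\end{align*}

\textbf{Step 3}: We project on the direction at the midpoint, as in the classical proof of Schur's comparison theorem for curves \cite{Che67}.

The angle between $\mathbf M(s)\mathbf F(s)$ and $\mathbf F(0)$ is at most $\phi(s)=(\pi+W)|s|+\eta$, which is less than $\pi$. The integral in the lemma is thus at least
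\[
|\mathbf F(0)|\int|\mathbf F(s)|\cos\phi(s)\,ds .
\]
Both factors in the integrand are nonincreasing functions of $|s|$. By Chebyshev's integral inequality, the integral of their product is at least the product of their integrals. Finally $\int\cos\phi\,ds=\pi\kappa/2>0$, and \eqref{eq:length} gives $\int|\mathbf F(s)|\,ds\ge|\mathbf F(0)|\int\cos\pi s\,ds=\frac2\pi|\mathbf F(0)|$.
\end{proof}

\subsection{Finite windows}
Admissible velocities need not be square integrable, and an observer has only finitely many samples. One weight deals with both difficulties. Let
\[
\psi(t)=\frac{6(t-\sin t)}{t^3},\qquad\Lambda=\sup_\R\frac{|\psi'|}{\psi},\qquad
\alpha=\frac18\min\Big\{2\pi-\sigma-\nu,\ \frac{\kappa}{\Lambda}\Big\}.
\]
For an integer $N\ge1$ define
\[
w(t)=\psi(\alpha t)\,\psi(t/N)^{\lfloor\alpha N\rfloor},\qquad\I_N=\{-N,\dots,N-1\},\qquad c=-\alpha\log\psi(1).
\]
Until the end of Section~\ref{sec:complexity}, the letter $C$ denotes positive constants that depend only on $\sigma,\nu,W,\beta,\eta$. Appendix~\ref{app:weight} shows that $\Lambda<\infty$, that $c>0$, and that for some $c_0>0$ independent of $N$,
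\begin{subequations}\label{eq:w}
\begin{gather}
w\in\PW_{2\alpha},\qquad w(0)=1,\qquad0<w(t)\le\psi(\alpha t),\qquad|w'|\le\tfrac\kappa4w,\label{eq:w1}\\
w(t)\le Ce^{-cN}\psi(\alpha t)\quad\text{for }|t|\ge N,\label{eq:w2}\\
w(t)\ge C^{-1}N^{-2}e^{-cN}e^{c_0(N-|t|)}\quad\text{for }|t|\le N.\label{eq:w3}
\end{gather}
\end{subequations}
We give sequences in $E\times E$ the Hilbert norm
\[
\|(u_k,z_k)_k\|_w^2=\sum_kw(m_k)^2|u_k|^2+\sum_kw(k)^2|z_k|^2 .
\]
By \eqref{eq:w1} and \eqref{eq:w2}, a sequence $y$ whose entries are bounded by $\eps$ on $\I_N$ and by $A$ elsewhere satisfies
\begin{equation}\label{eq:tail}
\|y\|_w\le C(\eps+Ae^{-cN}).
\end{equation}
To a pair of functions we associate the sequence
\[
S(B,D)=\big(B(m_k),\ B(k)+D(k)\big)_{k\in\Z}.
\]
For a velocity and a bias, its entries are the midpoint velocities and the gyro readings.

\begin{lemma}\label{lem:weighted}
Let $B\in\B_{\sigma+2\alpha}$ and $D\in\B_{\nu+2\alpha}$. Put $z_k=B(k)+D(k)$ and $\xi=\|S(B,D)\|_w$. Then
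\begin{gather}
w(t)\big(|B(t)|+|D(t)|\big)\le4\xi\quad\text{for all }t,\label{eq:point}\\
\sum_kw(m_k)^2\Big(\int|B(m_k+s)|\,ds\Big)^2\le7\xi^2 .\label{eq:upper}
\end{gather}
For a slow family put $r_k=\int M_k(s)B(m_k+s)\,ds$, and let $\lambda=27/\kappa$. Then
\begin{equation}\label{eq:coercive}
\big\langle(r_k,\lambda z_k)_k,\ S(B,D)\big\rangle_w\ge\frac\kappa2\,\xi^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=(w(m_k)B(m_k))_k$, let $X=|y|$, and let $\zeta$ be the $\ell^2$ norm of $(w(k)z_k)_k$. Thus $\xi^2=X^2+\zeta^2$. By F2 there is $Z\in\PW_\pi$ with $Z(k)=w(k)z_k$, and $|\mathbf Z(s)|=\zeta$ for all $s$. The choice of $\alpha$ allows us to apply Lemma~\ref{lem:key} with
\[
\tau=\nu+4\alpha,\qquad F=wB-Z,\qquad P=-wD .
\]
Since $\mathbf F(0)=y-\mathbf Z(0)$, the number $f=|\mathbf F(0)|$ satisfies $|X-\zeta|\le f\le X+\zeta$.

The stacked function of $wB$ has norm at most $f+\zeta\le X+2\zeta$ for every $s$. Hence both $\|wB\|_\infty$ and $\|wB\|_2$ are at most $X+2\zeta$. Also $\|wD\|_\infty\le\|P\|_2\le X+\zeta$. This gives \eqref{eq:point}. By \eqref{eq:w1} and the Cauchy--Schwarz inequality, the sum in \eqref{eq:upper} is at most $e^{\kappa/4}\|wB\|_2^2\le5e^{1/4}\xi^2\le7\xi^2$.

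Again by \eqref{eq:w1},
\[
w(m_k)B(m_k+s)=F(m_k+s)+Z(m_k+s)+d_k(s),
\]
where $|d_k(s)|\le\frac\kappa4|(wB)(m_k+s)|$. We apply $M_k(s)$, integrate in $s$, and take the inner product with $y=\mathbf F(0)+\mathbf Z(0)$. Lemma~\ref{lem:key} gives
\begin{align*}
\sum_kw(m_k)^2\langle r_k,B(m_k)\rangle
&\ge\kappa f^2-f\zeta-\zeta X-\tfrac\kappa4(X+2\zeta)X\\
&\ge\tfrac34\kappa X^2-5X\zeta-\zeta^2\\
&\ge\tfrac12\kappa X^2-(25/\kappa+1)\zeta^2 .
\end{align*}
Adding $\lambda\zeta^2$ proves \eqref{eq:coercive}.
\end{proof}

Inequality \eqref{eq:point} is strongest at the centre of the window. An observer also needs accuracy at its end and slightly beyond. The next lemma, proved in Appendix~\ref{app:extra}, provides this.

\begin{lemma}\label{lem:extra}
There is $c_1\in(0,c]$, independent of $N$, with the following property. If $B,D$ are as in Lemma~\ref{lem:weighted}, $\|B\|_\infty+\|D\|_\infty\le A$ and $\|S(B,D)\|_w\le Ae^{-cN}$, then
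\[
|B(t)|+|D(t)|\le CAe^{-c_1N}\qquad\text{whenever }\big||t|-N\big|\le c_1N .
\]
\end{lemma}

\subsection{Uniqueness and stability}
We return to rotations, with $E=\mathbb H$, and fix
\[
\eta=\frac W4\quad\text{if }W<\frac\pi2,\qquad\qquad\eta=\frac{\pi-W}{8}\quad\text{if }W\ge\frac\pi2 .
\]
In both cases $\eta<(\pi-W)/4$. For a velocity $\Omega$ bounded by $W$, define
\begin{equation}\label{eq:quat}
q_k'(s)=\tfrac12q_k(s)\Omega(m_k+s),\qquad q_k(-\tfrac12)=1,\qquad Q_k=q_k(\tfrac12).
\end{equation}
Then $\mathcal R(Q_k)=R(k)^TR(k+1)$ and $\angle(Q_k,1)\le W/2<\pi/2$. So the attitude samples determine $Q_k$: it is the lift of $R(k)^TR(k+1)$ with positive real part.

Let $\hat\Omega$ be another velocity bounded by $W$, with corresponding $\hat q_k,\hat Q_k$, and put $B=\Omega-\hat\Omega$. Then
\begin{equation}\label{eq:err}
(q_k\hat q_k^{-1})'=\tfrac12q_k\,B(m_k+s)\,\hat q_k^{-1}.
\end{equation}
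For any unit quaternion $a_k$, integration gives the exact identity
\begin{equation}\label{eq:residual}
r_k:=2a_k^{-1}\big(Q_k\hat Q_k^{-1}-1\big)\hat q_k(0)=\int M_k(s)B(m_k+s)\,ds,
\end{equation}
where
\[
M_k(s)v=\big(a_k^{-1}q_k(s)\big)\,v\,\big(\hat q_k(s)^{-1}\hat q_k(0)\big).
\]
Both $q_k$ and $\hat q_k$ move at speed at most $W/2$. Hence this family is slow provided that
\begin{equation}\label{eq:frame}
\angle(a_k,q_k(0))\le\eta .
\end{equation}

\begin{theorem}\label{thm:stable}
Assume \eqref{eq:standing}. Suppose that for two admissible motions and all $k\in\I_N$, the increments $Q_k,\hat Q_k$ differ by at most $\eps$, and so do the gyro readings. Then
\[
|\Omega(t)-\hat\Omega(t)|+|b(t)-\hat b(t)|\le C(\eps+e^{-cN}),\qquad0\le t\le1 .
\]
\end{theorem}

\begin{proof}
Take $a_k=q_k(0)$ and $D=b-\hat b$. We have $|r_k|=2|Q_k-\hat Q_k|$, and $z_k$ is the difference of the gyro readings. By \eqref{eq:coercive}, the Cauchy--Schwarz inequality and \eqref{eq:tail},
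\[
\frac\kappa2\,\xi\le\|(r_k,\lambda z_k)_k\|_w\le C(\eps+e^{-cN}).
\]
Now apply \eqref{eq:point}, noting that $w\ge e^{-1/4}$ on $[0,1]$.
\end{proof}

If all the measurements agree, take $\eps=0$ and let $N\to\infty$. The velocities agree on $[0,1]$, and hence everywhere by analyticity. The attitudes agree at time $0$, so they agree everywhere. This proves (i)$\Rightarrow$(ii) in Theorem~\ref{thm:main}.

\section{Discrete time observer}\label{sec:obs}

We keep assumption \eqref{eq:standing} and now allow measurement errors. Let $R_k^y\in\SO$ and
\begin{equation}\label{eq:noise}
\dist(R^y_k,R(k))\le\eps,\qquad|\Omega^y_k-\Omega(k)-b(k)|\le\eps,\qquad\eps\le\eps_0,
\end{equation}
where $0<\eps_0<(\pi-W)/2$. Let $Q^y_k$ be the lift of $(R^y_k)^TR^y_{k+1}$ with positive real part. One of the two lifts is within angle $\eps$ of $Q_k$, and so within angle less than $\pi/2$ of $1$. Therefore $Q_k^y$ is well defined and $|Q^y_k-Q_k|\le\eps$.

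The observer needs rough midpoint attitudes $a_k$ that satisfy \eqref{eq:frame}. If $W<\pi/2$, the choice $a_k=1$ works, and we put $L=0$.

If $W\ge\pi/2$, choose an integer $L\ge1$ and decrease $\eps_0$ so that $C(3\eps_0+e^{-cL})\le\eta$, with the constant of Theorem~\ref{thm:stable}. The data vectors $(Q_j,\Omega(j)+b(j))_{j\in\I_L}$ of the admissible motions form a bounded subset of a finite-dimensional space, which we norm by the largest entry. Fix a finite table of admissible motions whose data vectors form an $\eps_0$-net of this set. Given the measured vector $(Q^y_{k+j},\Omega^y_{k+j})_{j\in\I_L}$, let $a_k$ be the value of $q_0(0)$ for the nearest entry of the table. That entry is within $3\eps_0$ of the true data. Admissibility is invariant under time shifts, so Theorem~\ref{thm:stable} and \eqref{eq:err} give \eqref{eq:frame}. The table does not depend on the accuracy that is sought.

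Shift time so that the latest sample has index $N+L$. The observer uses the samples with indices from $-N-L$ to $N+L$. Its estimate $\hat x=(\hat\Omega,\hat b)$ lies in
\[
\K_N=\big\{(\hat\Omega,\hat b)\in\B_{\sigma+2\alpha}\times\B_{\nu+2\alpha}\text{ of period }4N:\ \|\hat\Omega\|_\infty\le W,\ \|\hat b\|_\infty\le\beta\big\}.
\]
This is a compact convex set of trigonometric polynomials with values in $\R^3\times\R^3$ and with $O(N)$ coefficients. By \eqref{eq:point}, the map $S$ is injective on it. Put
\[
\gamma=\frac{\kappa}{4\lambda^2},\qquad J=\Big\lceil\frac{4cN}{\gamma\kappa}\Big\rceil .
\]

\begin{theorem}\label{thm:observer}
Assume \eqref{eq:standing} and \eqref{eq:noise}, and let the motion be admissible. Starting from any $\hat x\in\K_N$, repeat the following two steps $J$ times.

\smallskip\noindent
\underline{Predictor step}: For $k\in\I_N$, solve \eqref{eq:quat} with velocity $\hat\Omega$ to obtain $\hat q_k(0)$ and $\hat Q_k$.

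\smallskip\noindent
\underline{Corrector step}: Put $G_k=0$ for $k\notin\I_N$, and for $k\in\I_N$ put
\begin{equation}\label{eq:innovation}
G_k=\Big(2\im\big[a_k^{-1}(Q_k^y\hat Q_k^{-1}-1)\hat q_k(0)\big],\ \ \lambda\big[\Omega^y_k-\hat\Omega(k)-\hat b(k)\big]\Big).
\end{equation}
Replace $\hat x$ by the point $x'\in\K_N$ that minimises $\|Sx'-S\hat x-\gamma G\|_w$.

\smallskip\noindent
With the final estimate, set $\hat R(t)=R^y_k\,\mathcal R(\hat q_k(t-m_k))$ for $k\le t<k+1$, and let
\[
\mathcal E(t)=\dist(\hat R(t),R(t))+|\hat\Omega(t)-\Omega(t)|+|\hat b(t)-b(t)| .
\]
Then:
\begin{enumerate}
\item At the centre of the window, $\mathcal E(t)\le C(\eps+e^{-cN})$ for $0\le t<1$.
\item If $\eps\le e^{-cN}$ and $c_1N\ge L+1$, then $\mathcal E(t)\le Ce^{-c_1N}$ from the latest sample until the next, that is, for $N+L\le t<N+L+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x=(\Omega,b)$ be the true pair.

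\textbf{Step 1}: We approximate $x$ by an element of $\K_N$, using a periodisation of the kind that defines the Levitan polynomials \cite{Ach56}.

Let $\chi$ be the convolution of the indicator function of $[-2N,2N]$ with $w/\|w\|_1$. Then $\chi\ge0$ is integrable, $\chi\in\B_{2\alpha}$, and $\sum_j\chi(t+4Nj)=1$. Put
\[
x^*(t)=\sum_{j\in\Z}\chi(t+4Nj)\,x(t+4Nj).
\]
The Fourier coefficients of $x^*$ are multiples of values of $\mathcal F(\chi x)$, and the values of $x^*$ are convex combinations of values of $x$. Hence $x^*\in\K_N$. By \eqref{eq:w1} we have $\|w\|_1\ge1$. So for $|t|\le N$, \eqref{eq:w2} gives
\[
1-\chi(t)\le\int_{|u|\ge N}w(u)\,du\le Ce^{-cN}.
\]
Thus $|x-x^*|\le Ce^{-cN}$ on $[-N,N]$, and by \eqref{eq:tail},
\begin{equation}\label{eq:approx}
\|S(x-x^*)\|_w\le Ce^{-cN}.
\end{equation}

\textbf{Step 2}: We show that each iteration contracts the error, up to a small remainder. This is the projection argument for coercive variational inequalities \cite{LS67}. An early use of contraction for nonlinear sampling is in \cite{LM61}.

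Let $\Delta=S(x-\hat x)$. Define $G^*_k$ by \eqref{eq:innovation} for \emph{all} $k\in\Z$, using the exact data of the true motion, and using $a_k=q_k(0)$ for $k\notin\I_N$. The entries of $G^*$ are bounded by a constant, and on $\I_N$ they differ from those of $G$ by at most $C\eps$. By \eqref{eq:tail},
\begin{equation}\label{eq:G}
\|G-G^*\|_w\le C(\eps+e^{-cN}).
\end{equation}
By \eqref{eq:residual}, $G_k^*=(\im r_k,\lambda z_k)$ in the notation of Lemma~\ref{lem:weighted}, with $(B,D)=x-\hat x$. Since $B$ is imaginary, \eqref{eq:coercive} and \eqref{eq:upper} give
\[
\langle G^*,\Delta\rangle_w\ge\tfrac\kappa2\|\Delta\|_w^2,\qquad
\|G^*\|_w^2\le(7+\lambda^2)\|\Delta\|_w^2\le2\lambda^2\|\Delta\|_w^2 .
\]
Consequently
\[
\|\Delta-\gamma G^*\|_w^2\le(1-\gamma\kappa+2\gamma^2\lambda^2)\|\Delta\|_w^2=(1-\tfrac12\gamma\kappa)\|\Delta\|_w^2 .
\]
Projection on the convex set $S\K_N$ is nonexpansive and fixes $Sx^*$. By \eqref{eq:approx} and \eqref{eq:G}, the next error $\Delta'$ therefore satisfies
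\begin{align*}
\|\Delta'\|_w&\le\|\Delta-\gamma G\|_w+2\|S(x-x^*)\|_w\\
&\le e^{-\gamma\kappa/4}\|\Delta\|_w+C(\eps+e^{-cN}).
\end{align*}
The initial error is at most $C$. After $J$ iterations,
\begin{equation}\label{eq:final}
\|S(x-\hat x)\|_w\le C(\eps+e^{-cN}).
\end{equation}

\textbf{Step 3}: We pass to pointwise errors.

The bounds on the velocity and the bias in (1) follow from \eqref{eq:final} and \eqref{eq:point}. Those in (2) follow from \eqref{eq:final} and Lemma~\ref{lem:extra}. By \eqref{eq:err}, the attitude error on $[k,k+1)$ is at most $\eps+\sup_{[k,k+1]}|\Omega-\hat\Omega|$. This proves both assertions.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
It remains to show (i)$\Rightarrow$(iii). On receiving sample number $K$, run the observer with $N=\lfloor K/2\rfloor-L$ and use its output on $[K,K+1)$. Only samples with indices between $0$ and $K$ are needed. Once $c_1N\ge L+1$, Theorem~\ref{thm:observer}(2) with $\eps=0$ bounds the error by $Ce^{-c_1t/2}$. Before that time, output $(R_K^y,0,0)$, whose error is bounded. If the gyro is present and $\nu<\pi$, the reduction in Section~\ref{sec:ineq} leaves the bias unchanged, so the bound applies to the true bias as well.
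\end{proof}

\section{Convergence vs Complexity}\label{sec:complexity}

Given a small noise level $\eps$, take $N=\lfloor c^{-1}\log(1/\eps)\rfloor$ and slide this window along the data. Theorem~\ref{thm:observer} then gives an error $O(\eps)$ with a delay of $O(\log(1/\eps))$ samples, and an error $O(\eps^{c_1/c})$ with no delay. A constant bias is recovered to $O(\eps)$, since the delay does not matter for it. Each update takes $O(N)$ iterations. An iteration consists of $2N$ independent integrations over one sampling interval and one convex least squares problem in $O(N)$ unknowns.

The predictor need not be exact or preserve the unit sphere. If a Euclidean scheme in $\R^4$ solves \eqref{eq:quat} to accuracy $O(\eps)$, then \eqref{eq:G} still holds, and so do the error bounds. Likewise, the velocity need not be exactly band-limited. The estimates of $\Omega$ and $b$ use the attitude samples only through the increments $Q_k^y$. By \eqref{eq:err}, a perturbation of an admissible velocity of uniform size $\eps$ thus has the effect of an additional noise of size $O(\eps)$.

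We have not optimised the constants. The exponent $c_1$ given by the proof is very small, and the table for $Wh\ge\pi/2$ may be very large. The results settle which sampling periods permit exact convergence. We make no claim that this observer is competitive in running time with a complementary filter.

\section{Alternate Applications}

The same method applies to other matrix groups. We keep $h=1$ and take $E=\mathbb C^{n\times n}$ with the real Frobenius inner product.

\subsection{Unitary groups}
Let $\dot U=UA$ on $\mathrm U(n)$, where $A\in\B_\sigma$ is skew-Hermitian with operator norm at most $W>0$ at all times. Recovering $A$ from the $U(k)$ is the problem of identifying a time-dependent Hamiltonian from its stroboscopic propagators. For general smooth Hamiltonians this is impossible, and even the period-averaged Fubini--Study metric is not determined \cite{Ahm26}. For $n=1$, which is rotation about a fixed axis, the conditions $\sigma<\pi$ and $W<\pi$ suffice. For $n\ge2$ they do not.

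\begin{theorem}\label{thm:unitary}
Let $n\ge2$. If $\sigma<\pi$ and $\sigma+2W<2\pi$, the samples $U(k)$, $k\in\Z$, determine every such trajectory. If $\sigma\ge\pi$ or $\sigma+2W>2\pi$, they do not.
\end{theorem}

\begin{proof}
Let $U,\hat U$ have the same samples, and put $B=A-\hat A$. Since $(U\hat U^{-1})'=UB\hat U^{-1}$, we have $\int M_k(s)B(m_k+s)\,ds=0$, where
\[
M_k(s)V=U(m_k)^{-1}U(m_k+s)\,V\,\hat U(m_k+s)^{-1}\hat U(m_k).
\]
This isometry turns by at most $2W|s|$, because $|AV-V\hat A|\le2W|V|$. For small $a>0$ let $F(t)=\psi(at)B(t)\in\PW_{\sigma+a}$. By \eqref{eq:helix}, $\mathbf F(s)$ has norm $\|F\|_2$ and makes an angle at most $(\sigma+a)|s|$ with $\mathbf F(0)$. Hence
\[
\int\langle\mathbf M(s)\mathbf F(s),\mathbf F(0)\rangle\,ds\ge\|F\|_2^2\int\cos\big((\sigma+a+2W)s\big)\,ds .
\]
The left side would vanish if $\psi(a(m_k+s))$ were replaced by $\psi(am_k)$. It is therefore at most $(e^{\Lambda a/2}-1)\|F\|_2^2$. As $a\to0$ this coefficient tends to zero, while the integral on the right has a positive limit. So $F=0$ for small $a$, and $B=0$.

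If $\sigma\ge\pi$, the trajectories $e^{ia\sin\pi t}I$, for small $a$, all have the same samples. If $\sigma<\pi$ and $\sigma+2W>2\pi$, work in a $2\times2$ block. Let $T=\operatorname{diag}(i\sigma/2,-i\sigma/2)$, and let $Y$ be skew-Hermitian with eigenvalues $\pm i\pi$. The coning motion $U(t)=e^{tY}e^{-tT}$ has velocity
\[
A(t)=e^{tT}(Y-T)e^{-tT}\in\B_\sigma .
\]
Its samples $(-1)^ke^{-kT}$ do not depend on $Y$. At $Y=\operatorname{diag}(i\pi,-i\pi)$ the velocity has operator norm $\pi-\sigma/2<W$. All nearby choices of $Y$ therefore give distinct trajectories in the class with the same samples.
\end{proof}

\subsection{Decaying velocities of any size}
If the velocity dies out, no speed limit is needed and the group need not be compact. Functions in $\PW_\sigma$ tend to zero. The next theorem thus extends the uniqueness result of \cite{RO19,BK19} from the circle to every matrix Lie group. As in \cite{RO19}, the argument starts from the times at which the signal is small.

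\begin{theorem}
Let $\sigma+\min\{\nu,\pi\}<2\pi$. Consider invertible solutions of $\dot U=UA$, where $A\in\B_\sigma$ takes values in $\mathbb C^{n\times n}$ and $A(t)\to0$ as $t\to+\infty$, together with biases $b\in\B_\nu$. In this class $U$ is determined by the samples $U(k)$ and $A(k)+b(k)$, $k\ge0$. If $\sigma<\pi$, the samples $U(k)$ suffice.
\end{theorem}

\begin{proof}
As in Section~\ref{sec:ineq}, we reduce to $\nu<\pi\le\sigma<2\pi-\nu$. Given two solutions with the same samples, put $B=A-\hat A$ and $D=b-\hat b$. We use Lemma~\ref{lem:weighted} with $W=\eta=0$ and $M_k(s)$ the identity. For $k\ge0$ we have $z_k=0$ and
\[
\int_k^{k+1}\big(U(k)^{-1}U(t)\big)\,B(t)\,\big(\hat U(t)^{-1}\hat U(k)\big)\,dt=0 .
\]
The two factors in parentheses tend to $I$ uniformly as $k\to\infty$. Hence there is $k_0\ge0$ such that
\[
|r_k|\le\frac{\kappa}{12}\int|B(m_k+s)|\,ds\qquad\text{for }k\ge k_0 .
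\]
Centre the window at $k_0+N$. Inequalities \eqref{eq:coercive}, \eqref{eq:upper} and \eqref{eq:tail} give
\[
\frac\kappa2\,\xi\le\frac{\sqrt7\,\kappa}{12}\,\xi+O(e^{-cN}),
\]
so $\xi=O(e^{-cN})$. By Lemma~\ref{lem:extra} at the left end of the window, $B=O(e^{-c_1N})$ on the fixed interval $[k_0,k_0+1]$. Letting $N\to\infty$ and using analyticity gives $B=0$. Since $U(0)=\hat U(0)$, we conclude that $U=\hat U$.
\end{proof}

\appendix

\section{Properties of the weight}\label{app:weight}

The function $\psi$ is even and positive, lies in $\B_1$, satisfies $\psi(0)=1$, and is comparable to $(1+t^2)^{-1}$. For $t>0$,
\[
\frac{\psi'(t)}{\psi(t)}=-\frac{t(2+\cos t)-3\sin t}{t(t-\sin t)} .
\]
The numerator is positive, because $t-3\sin t/(2+\cos t)$ vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Thus $\psi'<0$ on $(0,\infty)$, and in particular $\psi(1)<1$. The ratio $\psi'/\psi$ is continuous and tends to zero at infinity, so $\Lambda<\infty$.

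The bandwidth of $w$ is at most $\alpha+\lfloor\alpha N\rfloor/N\le2\alpha$, and $|w'|/w\le2\alpha\Lambda\le\kappa/4$. This proves \eqref{eq:w1}. For $|t|\ge N$ we have $\psi(t/N)^{\lfloor\alpha N\rfloor}\le\psi(1)^{\alpha N-1}$, which proves \eqref{eq:w2}.

Since $\psi'<0$ on $(0,1]$, there is $c'>0$ with $\psi(u)\ge\psi(1)e^{c'(1-|u|)}$ for $|u|\le1$. For $|t|\le N$ it follows that
\[
w(t)\ge\psi(\alpha N)\,\psi(t/N)^{\alpha N}\ge C^{-1}N^{-2}e^{-cN}e^{\alpha c'(N-|t|)} .
\]
This is \eqref{eq:w3}, with $c_0=\alpha c'$.

\section{Convergence at the ends of the window}\label{app:extra}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
By \eqref{eq:point} and \eqref{eq:w3}, there is $C_1\ge1$ such that
\[
|B(t)|+|D(t)|\le C_1AN^2e^{-c_0(N-|t|)}\qquad\text{for }|t|\le N .
\]
We treat the right end of the window; the left end is symmetric. Let $f(t)$ be the component of $B(N+t)$ or $D(N+t)$ along a unit vector, divided by $C_1AN^2$. Then $f\in\B_{2\pi}$, $|f|\le1$ on $\R$, and $|f(-u)|\le e^{-c_0u}$ for $0\le u\le N$.

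Define $\theta\in(0,1)$ by $\frac{c_0}{\pi}(\log\frac1\theta-1)=2\pi+1$, and put $r=\theta N$. We have
\[
\int_0^N\frac{u\,du}{(u+r)^2}=\log\Big(1+\frac Nr\Big)-\frac{N}{N+r}\ge\log\frac1\theta-1 .
\]
On the circle $|z|=r$ we have $|u+z|\le u+r$, so F3 gives
\[
\log|f(z)|\le2\pi|\im z|-(2\pi+1)|\im z|=-|\im z| .
\]
The function $\log|f|$ is subharmonic. For $|t|\le r/2$, the Poisson kernel of the disc with respect to normalised arc length is at least $1/3$. The mean of $|\im z|$ on the circle is $2r/\pi$. Therefore
\[
|f(t)|\le e^{-2\theta N/(3\pi)}\qquad\text{for }|t|\le\theta N/2 .
\]
Since $2/(3\pi)>1/5$, the choice $c_1=\min\{c,\theta/5\}$ absorbs the factor $N^2$ and proves the lemma.
\end{proof}

\end{document}
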